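# Optimal Payments for Adaptive Multi-stage Questions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When later questions are selected using earlier answers, an expert may lie to steer a questionnaire. Ling and Manek defined Joint Strictly Proper Scoring Rules (J-SPSRs) for this setting, constructed one, and hypothesized that its payments grow linearly with the depth $d$. We characterize the transition functions that admit a J-SPSR, and determine what it costs to keep a fixed incentive on every question. For transition probabilities bounded away from zero, the optimal worst-case payment is $\Theta(d)$ if the transition is constant, $e^{\Theta(\sqrt{d\log d})}$ if it is affine and non-constant, and $e^{\Theta(d)}$ otherwise. The middle rate is attained by a new *Blocked Likelihood Scoring Rule*. Expected payments can be linear exactly when the transition is affine.

## 1 Introduction

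A Strictly Proper Scoring Rule (SPSR) makes honesty the unique best answer to one probabilistic question [2]. Ling and Manek [1] showed that a sum of SPSRs can fail when an answer influences which question comes next. Their main theorem is that the Multiplicative Quadratic Scoring Rule (MQSR) restores honesty when the follow-up is drawn from the reported distribution. They extend it to nowhere-vanishing transitions and to nested questions, and ask which other J-SPSRs exist and how payments scale with depth.

We replace their sufficient conditions by a necessary and sufficient one, and answer the scaling question with matching upper and lower bounds. The lower bounds apply to all scoring rules in the model.

The closest other work concerns forecasts that guide a decision [3, 4]. Chen, Kash, Ruberry and Shnayder [4] divide each score by the probability of the selected action. Iterating their idea gives a J-SPSR with exponentially large payments, and we know of no earlier subexponential bound for a non-constant transition. Related but different models treat adaptive choice experiments [5], experts with an outside interest in a decision [6], and beliefs that change over time [7].

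### 1.1 Motivation

Suppose each question has two outcomes and two follow-ups, and the report $(x_1,x_2)$ leads to follow-up $i$ with probability $(x_i+1)/3$. We want the last question to carry at least a one-cent stake.

One option is to divide each score by the probability of reaching its question. The last score may then be multiplied by $3^{d-1}$. Another option is to make each question valuable enough to outweigh everything after it, which again costs a constant factor per level.

We will instead reweight exactly inside blocks of $m$ levels, and raise the stakes only between blocks. The cost $e^{O(m)}$ of reweighting is paid just once, and each block costs a further factor $O(m^2)$. Balancing the two gives $e^{O(\sqrt{d\log d})}$. We will also show that no rule improves on the order of this exponent.

## 2 Problem Formulation

We use the model of [1] at depth $d$.

**Questions** Each question has $n\ge2$ outcomes and, unless it is on the last level, $b$ possible follow-ups. Questions are indexed by words $v$ over $[b]$ of length $|v|<d$. Answers lie in the probability simplex $\Delta\subset\mathbb R^n$, whose vertices are $e_1,\dots,e_n$. The questions asked are $v_0,\dots,v_{d-1}$, where $v_0$ is the empty word and $v_{k+1}=v_ki_k$.

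**Transitions** After the report $x\in\Delta$, follow-up $i$ is selected with probability $\pi_i(x)$. The function $\pi$ is arbitrary and known to the expert. We discard follow-ups with $\pi_i\equiv0$, and put $\kappa=\inf_{x,i}\pi_i(x)$. We call $\pi$ *affine* if $\pi(x)=\sum_a x_a\pi(e_a)$. Both concrete transitions in [1], namely $\pi(x)=x$ and its regularized version, are affine.

**Beliefs** The expert is risk neutral and regards the outcomes as independent, with distributions $p=(p_v)$. A deterministic strategy is a profile of reports $q=(q_v)$. It reaches $v_k$ with probability $P_q(v_k)=\prod_{j<k}\pi_{i_j}(q_{v_j})$. We write $p^{(w)}$ for the restriction of $p$ to the subtree rooted at $w$.

**Outcomes** The outcomes $a_0,\dots,a_{d-1}$ of the questions asked are revealed at the end. A rule $S$ assigns a real payment to each feasible sequence of questions, reports and outcomes. Let $U_S(q,p)$ be the expected payment for strategy $q$ under beliefs $p$, and let $V_S(p)=U_S(p,p)$.

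**Definition 1. J-SPSR [1]**
A rule is *proper* if $U_S(q,p)\le V_S(p)$ for all $p,q$. It is a *J-SPSR* if, moreover, the inequality is strict whenever $q_v\ne p_v$ for some $v$ with $P_p(v)>0$. It is *subgame perfect* if honest continuation is optimal after every feasible history, including dishonest ones.

Any J-SPSR can be scaled down, so payments must be measured against a fixed incentive. The discussion in [1] does this informally, by fixing the smallest payable amount. Our unit is the quadratic score
$$s(x,a)=2-\|x-e_a\|^2\in[0,2].$$
Its expectation $s(x,y)$ under $a\sim y$ satisfies $s(y,y)-s(x,y)=\|x-y\|^2$.

**Definition 2. Unit strength**
A rule has *unit strength* if, for all $p,q$,
$$V_S(p)-U_S(q,p)\ \ge\ \sum_vP_p(v)\,\|q_v-p_v\|^2. \tag{1}$$

Such a rule is a J-SPSR. Over non-negative unit-strength rules of depth $d$, let $C_d$ be the infimum of the largest expected payment $\sup_pV_S(p)$, and let $B_d$ be the infimum of the largest payment $\sup S$. Define $B_d^{\rm sp}$ like $B_d$, using only subgame perfect rules. Then $C_d\le B_d\le B_d^{\rm sp}$.

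**Theorem 1**
*For each $d\ge2$, a J-SPSR exists if and only if every set $\{x:\pi_i(x)>0\}$ is open in $\Delta$.*

The proof is in Appendix A. Our main result is the following. Implied constants depend only on $\pi$.

**Theorem 2**
*If $\kappa>0$, the optimal payments grow as follows.*

| Transition | $C_d$ | $B_d$ | $B_d^{\rm sp}$ |
|---|---|---|---|
| constant | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d)$ |
| affine, non-constant | $\Theta(d)$ | $e^{\Theta(\sqrt{d\log d})}$ | $e^{\Theta(d)}$ |
| non-affine | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ | $e^{\Theta(d)}$ |

*If $\kappa=0$, then $B_d=\infty$ for all $d\ge2$, while $C_d=\Theta(d)$ for affine $\pi$ and $C_d\ge e^{\Omega(d)}$ otherwise.*

## 3 Weighted Additive Scoring Rules

When $\kappa>0$, the method of [4] gives the rule
$$\sum_{k<d}\frac{s(q_{v_k},a_k)}{P_q(v_k)}\ \le\ 2d\kappa^{-d}. \tag{2}$$
Its expectation is $\sum_vs(q_v,p_v)$, so it has unit strength. The same calculation in each subtree shows that it is subgame perfect.

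This rule pays, in expectation, for the entire tree. For affine transitions, importance sampling does better. Define
$$\ell_k=\frac{\pi_{i_k}(e_{a_k})}{\pi_{i_k}(q_{v_k})},\qquad L_k=\prod_{j<k}\ell_j .$$
Given the path, the outcomes are independent and $\mathbb E\,\ell_k=\pi_{i_k}(p_{v_k})/\pi_{i_k}(q_{v_k})$. Thus $L_k$ is an unbiased estimate of $P_p(v_k)/P_q(v_k)$, although the asker does not know $p$.

**Theorem 3**
*Let $\pi$ be affine, and let $s_v$ be any finite non-negative SPSRs. The* Likelihood Scoring Rule
$$S=\sum_{k<d}L_k\,s_{v_k}(q_{v_k},a_k) \tag{3}$$
*is a subgame perfect J-SPSR. If all $s_v=s$, it has unit strength and $0\le U_S\le2d$.*

*Proof.* Given the path, $L_k$ is independent of $a_k$. Therefore
$$U_S(q,p)=\sum_{v:\,P_q(v)>0}P_p(v)\,s_v(q_v,p_v)\le\sum_vP_p(v)\,s_v(q_v,p_v),$$
with equality if $q=p$ or $\kappa>0$. Strict properness of each $s_v$ gives the J-SPSR property, and the claims for $s_v=s$ follow as well.

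Once the expert has reached $w$, the expected payment is a constant plus $P_p(w)/P_q(w)\ge0$ times the expected payment of (3) on the subtree at $w$. Honest continuation is therefore optimal. □

So any non-negative SPSR can replace the quadratic one, which answers a question in [1]. However, the realized weights $L_k$ can be exponentially large.

## 4 The Blocked Likelihood Scoring Rule

In this section $\pi$ is affine and $\kappa>0$. We call the first $m$ levels the *block*, and the words in $W=[b]^m$ its *exits*.

### 4.1 Linearized Weights

For payments made after the block, we replace $L_m$ by $1+\sum_{k<m}(\ell_k-1)$, which has size $O(m)$. This is the score-function correction used in policy gradient methods [8]. The next lemma is in the spirit of the second-order error bounds in that literature [9].

For an exit $w=v_m$, put
$$u_k=\frac{\pi_{i_k}(p_{v_k})}{\pi_{i_k}(q_{v_k})}-1,\qquad \tilde P(w)=P_q(w)\Big(1+\sum_{k<m}u_k\Big).$$

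**Lemma 1**
*Let $D=\sum_{|v|<m}P_p(v)\|q_v-p_v\|^2$. Then*
$$\sum_{w\in W}|\tilde P(w)|\le1+2m,\qquad \sum_{w\in W}|P_p(w)-\tilde P(w)|\le\frac{4mn}{\kappa}D .$$

*Proof.* Let $\tau_v=\|\pi(p_v)-\pi(q_v)\|_1$. As $\pi$ is affine, $\tau_v\le\|p_v-q_v\|_1\le\min\{2,\sqrt n\|p_v-q_v\|\}$. The first bound follows from $\sum_wP_q(w)|u_k|=\sum_{|v|=k}P_q(v)\tau_v\le2$.

Telescoping the product $P_p(w)/P_q(w)=\prod_k(1+u_k)$ gives
$$P_p(w)-\tilde P(w)=P_q(w)\sum_{k<m}u_k\Big(\frac{P_p(v_k)}{P_q(v_k)}-1\Big).$$
Hence the second sum in the lemma is at most $\sum_{|v|<m}\tau_v|P_p(v)-P_q(v)|$. With $\eta_v=|\sqrt{P_p(v)}-\sqrt{P_q(v)}|$, we have
$$\tau_v|P_p(v)-P_q(v)|\le\tau_v\big(2\eta_v\sqrt{P_p(v)}+\eta_v^2\big)\le P_p(v)\tau_v^2+3\eta_v^2 .$$
On each level $k<m$, the squared Hellinger distance is at most the Kullback–Leibler divergence. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ then give
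$$\sum_{|v|=k}\eta_v^2\le\sum_{|v|<k}P_p(v)\,\mathrm{KL}\big(\pi(p_v)\,\|\,\pi(q_v)\big)\le\sum_{|v|<k}P_p(v)\frac{\tau_v^2}{\kappa}\le\frac{nD}{\kappa}.$$
The total is at most $nD+3mnD/\kappa\le 4mnD/\kappa$. □

### 4.2 Eliciting Truthful Responses

Let $T$ be a unit-strength rule for the levels after the block, with $|U_T|\le M$ and $M\ge1$. Define
$$S=\alpha\sum_{k<m}L_k\,s(q_{v_k},a_k)+\Big(1+\sum_{k<m}(\ell_k-1)\Big)T,\qquad \alpha=1+\frac{4mnM}{\kappa}, \tag{4}$$
where $T$ is applied to the subtree at $v_m$. Note that $\alpha$ depends only on the *expected* payments of $T$. This keeps the large realized weights of different blocks from multiplying.

The *Blocked Likelihood Scoring Rule* (BLSR) divides the $d$ levels into blocks of length $m$, the last possibly shorter. It uses (3) with the quadratic score on the last block, and adds the others one at a time using (4).

**Theorem 4**
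*The BLSR has unit strength and satisfies $|S|\le\kappa^{-m}(13m^2n/\kappa)^{\lceil d/m\rceil}$. Consequently, for non-constant affine $\pi$ with $\kappa>0$,*
$$\log B_d\le(2+o(1))\sqrt{\log(1/\kappa)\,d\log d}.$$

*Proof.* Taking expectations in (4),
$$U_S(q,p)=\alpha\sum_{|v|<m}P_p(v)s(q_v,p_v)+\sum_{w\in W}\tilde P(w)\,U_T(q^{(w)},p^{(w)}).$$
When $q=p$ we have $\tilde P=P_p$. By Lemma 1,
$$V_S(p)-U_S(q,p)\ge\Big(\alpha-\frac{4mnM}{\kappa}\Big)D+\sum_{w\in W}P_p(w)\big[V_T(p^{(w)})-U_T(q^{(w)},p^{(w)})\big].$$
The coefficient of $D$ is $1$ and $T$ has unit strength, so (1) holds for $S$.

Put $\Gamma=13m^2n/\kappa$, and suppose that $|U_T|\le M$ and $|T|\le\kappa^{-m}M$. Since $\alpha\le5mnM/\kappa$ and $0\le\ell_k\le1/\kappa$,
$$|U_S|\le2m\alpha+(1+2m)M\le\Gamma M,$$
$$|S|\le2m\alpha\kappa^{-m}+(1+m/\kappa)\kappa^{-m}M\le\kappa^{-m}\Gamma M.$$
The last block satisfies both hypotheses with $M=\Gamma$, so induction gives the bound on $|S|$.

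Adding a constant makes $S$ non-negative and at most doubles this bound. Finally, take $m=\lceil\sqrt{d\log d/\log(1/\kappa)}\,\rceil$. □

## 5 A General Framework for Lower Bounds

Our superlinear lower bounds need an incentive only on the last question. For non-empty $J\subseteq\Delta$, call $S$ *staked on $J$* if it is proper and (1) holds whenever $q_v=p_v\in J$ for all $|v|<d-1$. We say *staked* when $J=\Delta$. Every unit-strength rule is staked.

### 5.1 The Information Premium

Fix $c\in\Delta$, not a vertex. An *uninformed* expert believes $c$ at every question, and we also write $c$ for this profile. An *informed* expert has a random profile $Y$ with independent coordinates, where $Y_v=e_a$ with probability $c_a$. The *premium* of a rule is
$$R(S)=\mathbb E\,V_S(Y)-V_S(c).$$
This is the usual value of information, as optimized for example in [10]. If $S\ge0$, then $R(S)\le\sup V_S\le\sup S$.

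Since $U_S(q,p)$ is affine in each $p_v$ separately, $R(S)=\mathbb E[V_S(Y)-U_S(c,Y)]$. So the premium is non-negative for a proper rule and positive for a J-SPSR. For a staked rule of depth one it is at least $\mathbb E\|Y_{v_0}-c\|^2=1-\|c\|^2$.

Now split off a block of $m<d$ levels, and let $x,y$ denote profiles on the block. For an exit $w$ with $P_x(w)>0$, define a rule $S^{x,y,w}$ of depth $d-m$ as follows: fix the path to $w$, fix the reports on it according to $x$, and average the outcomes on it under $y$. Put
$$g(x,y,w)=R(S^{x,y,w}),$$
with $g=0$ if $P_x(w)=0$. If $S$ takes values in $[0,B]$, so does $S^{x,y,w}$, and $|g|\le B$.

For $A\subseteq W$, let $F(x,y,A)$ be the expected payment to the following expert. In the block she believes $y$ and reports $x$. Afterwards she is honest, being uninformed in the subtrees at $A$ and informed in all others. We average over her informed beliefs, and abbreviate $F(y,A)=F(y,y,A)$. Both $F(x,y,A)$ and $g(x,y,w)$ are affine in each $y_v$ separately. By definition,
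$$F(x,y,A)=F(x,y,\emptyset)-\sum_{w\in A}P_x(w)g(x,y,w),\qquad R(S)=\mathbb E F(Y,\emptyset)-F(c,W). \tag{5}$$

**Lemma 2**
*Let $S$ be proper.*

*(a) $F(y,A)=\max_xF(x,y,A)$.*

*(b) If a random block profile $Z$ has independent coordinates and mean $x$, then $\mathbb EF(Z,A)\ge\mathbb EF(x,Z,A)=F(x,A)$.*

*(c) If $P_y(w)>0$, then $S^{y,y,w}$ is proper, so $g(y,y,w)\ge0$. It is a J-SPSR, or has unit strength, whenever $S$ does. It is staked on $J$ if $S$ is and all $y_v\in J$.*

*Proof.* Part (a) is properness, averaged over the informed beliefs. Part (b) follows from (a) and separate affinity. For (c), consider an expert with block beliefs $y$ who deviates only in the subtree at $w$. Both sides of (1) for $S$ equal $P_y(w)$ times the corresponding sides for $S^{y,y,w}$. □

### 5.2 Non-affine Transitions

Let $\gamma=\frac12\|\sum_ac_a\pi(e_a)-\pi(c)\|_1$. If $\pi$ is not affine, we can choose $c$ so that $\gamma>0$.

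**Theorem 5**
*A staked rule of depth $d$ has $R(S)\ge(1-\|c\|^2)(1+\gamma)^{d-1}$. A unit-strength rule also has $R(S)\ge(1-\|c\|^2)d$.*

*Proof.* We have seen the case $d=1$. For $d>1$, take $m=1$. By Lemma 2(c), the inductive bound $r$ satisfies $g(y,y,i)\ge r$ whenever $\pi_i(y)>0$. Let $A=\{i:\mathbb E\pi_i(Y)>\pi_i(c)\}$. By (5) and Lemma 2(b),
$$\begin{aligned}
\mathbb EF(Y,\emptyset)&\ge\mathbb EF(Y,A)+r\sum_{i\in A}\mathbb E\pi_i(Y)\\
&\ge F(c,A)+r\sum_{i\in A}\mathbb E\pi_i(Y)\\
&\ge F(c,W)+r\sum_{i\notin A}\pi_i(c)+r\sum_{i\in A}\mathbb E\pi_i(Y).
\end{aligned}$$
Thus $R(S)\ge(1+\gamma)r$.

Under unit strength, $F(Y,\emptyset)-F(c,Y,\emptyset)\ge\|Y-c\|^2$. Taking expectations and adding $F(c,\emptyset)-F(c,W)\ge r$ gives $R(S)\ge1-\|c\|^2+r$. □

### 5.3 Affine Transitions

Let $\pi$ be affine and non-constant, with $\kappa=0$ allowed. Identify $t\in[-1,1]$ with the belief $\frac{1+t}2e_1+\frac{1-t}2e_2$. After relabeling outcomes and follow-ups,
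$$\pi_1(t)=\theta+\beta t,\qquad\beta>0.$$
Take $c$ to be the point $t=0$, so that the $Y_v$ are uniform signs and $1-\|c\|^2=\frac12$. Let $J=[-\frac12,\frac12]$.

The idea is to perturb the expert's beliefs slightly, and make her uninformed exactly where honesty would now lead her. She is then tempted to conceal the perturbation. Unless the rule can make payments exponential in $m$, each perturbation must earn her a constant fraction of the entire later premium.

We use the Azuma–Hoeffding inequality [11] in the following form. If each of $m$ random terms, given the past, lies in an interval of length $\rho$, then their sum exceeds the sum of their conditional means by $z$ or more with probability at most $e^{-2z^2/(m\rho^2)}$. The same holds for the lower tail.

**Lemma 3**
*Let $N\ge4$ be an integer, and suppose that*
$$\varepsilon:=e^{-m\beta^2/(128N^2)}\le\frac1N,\qquad B\le\tfrac18e^{m\beta^2/32}. \tag{6}$$
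*Let $S$ be proper with values in $[0,B]$. Suppose that $g(y,y,w)\ge r\ge\frac12$ whenever all $y_v\in J$ and $P_y(w)>0$. Then $R(S)\ge Nr/4$.*

*Proof.* Put $\delta=1/(2N)$, so that $\varepsilon=e^{-m\beta^2\delta^2/32}$. Fix a block profile $x$ with all $|x_v|\le\frac12-\delta$. Independently for each $v$ in the block, draw a uniform sign $\sigma_v$, set $x'_v=x_v+\delta\sigma_v$, and draw a sign $Z_v$ with conditional mean $x'_v$. Bayes' rule gives
$$\mathbb E[\sigma_v\mid Z]=\frac{\delta Z_v}{1+x_vZ_v}. \tag{7}$$

*Step 1: the temptation.* Along the path to an exit $w$, let $\xi_k=\mathbb 1(i_k=1)-\pi_1(x_{v_k})$. Define
$$A_\sigma=\Big\{w:\sum_{k<m}\sigma_{v_k}\xi_k\ge m\beta\delta/2\Big\}.$$
For fixed $\sigma$ and $w\sim P_{x'}$, each term has conditional mean $\beta\delta$ and lies in an interval of length $1$. Hence $P_{x'}(A_\sigma)\ge1-e^{-m\beta^2\delta^2/2}\ge1-\varepsilon\ge\frac34$. By (5) and Lemma 2(a),
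$$F(x',\emptyset)-\tfrac34r\ \ge\ F(x',A_\sigma)\ \ge\ F(x,x',\emptyset)-\sum_{w\in A_\sigma}P_x(w)g(x,x',w).$$
We have $\mathbb EF(x,x',\emptyset)=F(x,\emptyset)$ and $g(x,x',w)=\mathbb E[g(x,Z,w)\mid\sigma]$. Taking expectations therefore gives
$$\mathbb EF(x',\emptyset)-F(x,\emptyset)\ge\tfrac34r-\mathbb E\sum_wP_x(w)\Pr(w\in A_\sigma\mid Z)\,g(x,Z,w). \tag{8}$$

*Step 2: the outcomes say little about $A_\sigma$.* Call $w$ *exceptional* for $Z$ if
$$\sum_{k<m}\frac{\xi_kZ_{v_k}}{1+x_{v_k}Z_{v_k}}>\frac{m\beta}4 .$$
For fixed $Z$ and $w\sim P_x$, each term has conditional mean zero and lies in an interval of length at most $2$. So the exceptional exits have $P_x$-probability at most $e^{-m\beta^2/32}$. By (6), they contribute at most $\frac18\le r/4$ to the sum in (8).

Now fix $Z$ and a non-exceptional $w$. The terms $\sigma_{v_k}\xi_k$ are conditionally independent and lie in $[-1,1]$. By (7), their sum has conditional mean at most $m\beta\delta/4$. Hence $\Pr(w\in A_\sigma\mid Z)\le\varepsilon$. These exits contribute at most $\varepsilon\sum_wP_x(w)\max\{g(x,Z,w),0\}$.

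*Step 3: a second use of properness.* Let $A'=\{w:g(x,Z,w)\le0\}$. By (5) and Lemma 2(a, c),
$$\begin{aligned}
\sum_wP_x(w)\max\{g(x,Z,w),0\}&=F(x,Z,A')-F(x,Z,W)\\
&\le F(Z,A')-F(x,Z,W)\\
&\le F(Z,\emptyset)-F(x,Z,W).
\end{aligned}$$
Since $\mathbb EF(x,Z,W)=F(x,W)$, inequality (8) yields
$$\mathbb EF(x',\emptyset)-F(x,\emptyset)\ge\frac r2-\varepsilon\big[\mathbb EF(Z,\emptyset)-F(x,W)\big]. \tag{9}$$

*Step 4: repeating the perturbation.* Let $X^0=c,X^1,\dots,X^N$ be block profiles whose coordinates are independent symmetric random walks with steps $\pm\delta$. For $j<N$, average (9) over $x=X^j$. Then $x'$ has the law of $X^{j+1}$, and $Z$ has the law of $Y$. Also $\mathbb EF(X^j,W)\ge F(c,W)$ by Lemma 2(b). The averaged bracket is therefore at most $R(S)$. Summing over $j$,
$$\mathbb EF(X^N,\emptyset)-F(c,\emptyset)\ge Nr/2-N\varepsilon R(S)\ge Nr/2-R(S).$$
Lemma 2(b), applied conditionally on $X^N$, gives $\mathbb EF(X^N,\emptyset)\le\mathbb EF(Y,\emptyset)$. Moreover $F(c,\emptyset)\ge F(c,W)$. So the left side is at most $R(S)$, and the lemma follows. □

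**Theorem 6**
*Let $\pi$ be affine and non-constant. If a rule of depth $d$ is staked on $J$ and takes values in $[0,B]$, then*
$$\log B\ge\big(\beta/16-o(1)\big)\sqrt{d\log d}.$$

*Proof.* Every rule staked on $J$ has premium at least $\frac12$. We know this at depth one. At greater depths, take all levels but the last as the block. Lemma 2 then gives $R(S)\ge F(c,\emptyset)-F(c,W)\ge\frac12$.

If $N\ge4$ and (6) holds, induction using Lemma 2(c) and Lemma 3 now gives
$$B\ge R(S)\ge\tfrac12(N/4)^{\lfloor(d-1)/m\rfloor}. \tag{10}$$
Take $m=\lceil(2/\beta)\sqrt{d\log d}\,\rceil$ and $N=\lfloor m^{1/4}\rfloor$. For large $d$, we have $N\ge4$ and the first condition of (6) holds. If the second fails, then $\log B\ge m\beta^2/32-\log8$, which suffices. If it holds, the claim follows from (10), because $\log(N/4)=(\frac18+o(1))\log d$. □

### 5.4 Completing the Classification

The remaining two bounds are proved in Appendix B.

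**Theorem 7**
*Let $S$ be a staked rule of depth $d\ge2$ with values in $[0,B]$.*

*(a) The transition satisfies $\kappa>0$.*

*(b) If $S$ is subgame perfect and $\pi$ is affine and non-constant, then $B\ge e^{\Omega(d)}$.*

*Proof of Theorem 2.* For affine $\pi$, Theorems 3 and 5 give $d/2\le C_d\le2d$. For non-affine $\pi$, Theorem 5 gives $C_d\ge e^{\Omega(d)}$. If $\kappa=0$, Theorem 7(a) gives $B_d=\infty$.

Let $\kappa>0$. Rule (2) gives $B_d^{\rm sp}\le e^{O(d)}$, which completes the last row. For constant $\pi$, all weights in (3) equal $1$, so $B_d^{\rm sp}\le2d$. Theorems 4, 6 and 7(b) complete the middle row. □

## 6 Discussion

Our results bear on the linear-growth hypothesis of [1] in three ways.

1. *For the largest payment, it fails.* Once the last question carries a fixed stake, no proper rule has polynomially bounded payments under any non-constant transition. This covers the nested MQSR with $\pi(x)=x$. By Theorem 6, it is enough to require the stake only when all earlier beliefs are supported on two fixed outcomes, with probabilities between $\frac14$ and $\frac34$.
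2. *For the expected payment, linear growth is possible exactly under affine transitions.* Rule (3) achieves it. That rule is also subgame perfect, which the MQSR is not.
3. *The two goals conflict.* Let $\pi$ be affine and non-constant, and suppose staked rules with values in $[0,B]$ have $\log B=o(d)$. Then (6) holds for some $m=o(d)$ with $m\ge\sqrt d$ and $N=\lfloor m^{1/4}\rfloor$. By (10), their expected payments are superpolynomial.

### 6.1 Future Work

The constants in the exponents of Theorems 4 and 6 do not match, and the BLSR has not been tuned for small depths. We have also kept the assumptions of [1] that outcomes are independent and that different branches contain different questions. Our lower bounds use the second assumption, so questionnaires that share questions between branches may be cheaper.

## 7 Conclusion

An adaptive questionnaire can be scored with strict incentives exactly when each follow-up is available on an open set of reports. With a fixed stake per question, any adaptivity makes the largest payment superpolynomial in the depth. Among non-constant transitions, only the affine ones bounded away from zero allow subexponential payments, and for those the BLSR attains the optimal rate $e^{\Theta(\sqrt{d\log d})}$.

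## A Appendix: Proof of Theorem 1

Write $\Omega_i=\{x\in\Delta:\pi_i(x)>0\}$.

### A.1 Sufficiency

Every closed subset of $\mathbb R^n$ is the zero set of a smooth non-negative function [12, Theorem 2.29]. Choose such a function $\varphi_i$ for $\Delta\setminus\Omega_i$, and put
$$\lambda_i(x,y)=\varphi_i(x)+\nabla\varphi_i(x)\cdot(y-x).$$
If $\pi_i(x)=0$, then $x$ is a zero and a global minimum of $\varphi_i$, so $\lambda_i(x,\cdot)=0$. By Taylor's theorem, there is a constant $H$ with $\sum_i|\varphi_i(y)-\lambda_i(x,y)|\le H\|x-y\|^2$ for all $x,y\in\Delta$.

We construct J-SPSRs with bounded expected payments by induction, starting from $s$ at depth one. Let $T$ be such a rule of depth $d-1$, with $|U_T|\le M$. Write $x=q_{v_0}$ and $y=p_{v_0}$, and set
$$S=(1+HM)\,s(x,a_0)+\frac{\lambda_{i_0}(x,e_{a_0})}{\pi_{i_0}(x)}\,T .$$
Then
$$U_S(q,p)=(1+HM)\,s(x,y)+\sum_i\lambda_i(x,y)\,U_T(q^{(i)},p^{(i)}),$$
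where the sum may include the indices with $\pi_i(x)=0$ because their terms vanish. This expression is bounded, and
$$V_S(p)-U_S(q,p)\ge\|x-y\|^2+\sum_i\varphi_i(y)\big[V_T(p^{(i)})-U_T(q^{(i)},p^{(i)})\big].$$
Since $\varphi_i(y)>0$ whenever $\pi_i(y)>0$, the rule $S$ is a J-SPSR.

### A.2 Necessity

Let $S$ be a J-SPSR, and use Section 5.1 with $m=1$. By Lemma 2(a), $F(\cdot,A)$ is a finite-valued supremum of affine functions, so it is convex and lower semicontinuous. A finite convex function on a simplex is also upper semicontinuous [13, Theorem 10.2]. Hence
$$\pi_i(y)\,g(y,y,i)=F(y,\emptyset)-F(y,\{i\})$$
is continuous on $\Delta$. It vanishes off $\Omega_i$. On $\Omega_i$ it is positive, because $S^{y,y,i}$ is a J-SPSR. So $\Omega_i$ is open. □

**Remark:** Since $\Delta$ is connected, no non-constant deterministic transition admits a J-SPSR. On the other hand, one may ask follow-up 1 when $x_1\ge\frac23$, ask follow-up 2 when $x_1\le\frac13$, and toss a coin in between.

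## B Appendix: Proof of Theorem 7

### B.1 An Envelope Identity

We use the standard envelope argument [14]. Let $x(t)$ be a line segment of block profiles, fix an exit $w$, and put
$$h(t)=P_{x(t)}(w)\,g(x(t),x(t),w)=F(x(t),\emptyset)-F(x(t),\{w\}).$$
For fixed $x$ and $A$, the function $u\mapsto F(x,x(u),A)$ is a mixture of expectations of $[0,B]$-valued functions of $m$ independent outcomes. It is therefore a polynomial whose Lipschitz constant on the segment is bounded uniformly in $x$. By Lemma 2(a), $F(x(u),A)$ is Lipschitz in $u$.

The difference $F(x(u),A)-F(x(t),x(u),A)$ is minimized at $u=t$. So the two terms have the same derivative at any interior $t$ where the first is differentiable. Hence $h$ is Lipschitz and, for almost every $t$,
$$h'(t)=P_{x(t)}(w)\,\frac{\partial}{\partial u}g(x(t),x(u),w)\Big|_{u=t}. \tag{11}$$
Take $c=(e_1+e_2)/2$. Lemma 2(c) and Theorem 5 give
$$\tfrac12P_{x(t)}(w)\le h(t)\le B\,P_{x(t)}(w). \tag{12}$$

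### B.2 Vanishing Transitions

Take $m=1$, $w=i$, and any segment $x(t)$ in $\Delta$ with $0\le t\le1$. The function $u\mapsto g(x(t),x(u),i)$ is affine with values in $[-B,B]$. By (11) and (12), $|h'(t)|\le2B\pi_i(x(t))\le4Bh(t)$ almost everywhere. Thus $h(1)\ge e^{-4B}h(0)$, and
$$\pi_i(x(1))\ge\frac{e^{-4B}}{2B}\,\pi_i(x(0)).$$
Choosing $x(0)$ with $\pi_i(x(0))>0$ shows that $\inf\pi_i>0$. This proves (a).

### B.3 Subgame Perfect Rules

Use the notation of Section 5.3. Take $m=d-1$ and $w=11\cdots1$, and let every coordinate of $x(t)$ equal $t\in[0,\frac12]$. For signs $z\in\{\pm1\}^m$ on the path to $w$, put $G(z)=g(x(t),z,w)$. Subgame perfection makes $S^{x(t),z,w}$ proper, so $0\le G\le B$.

Let $\mathbb E_u$ denote expectation over independent signs of mean $u$. Then $g(x(t),x(u),w)=\mathbb E_uG$, and $\mathbb E_tG\ge\frac12$. Let $\nu$ be the distribution with density $G/\mathbb E_tG\le2B$ relative to independent signs of mean $t$. Differentiating the product measure in (11) gives
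$$(\log h)'(t)=\frac1{1-t^2}\,\mathbb E_\nu\sum_k(z_k-t).$$
For every $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\lambda\,\mathbb E_\nu\sum_k(z_k-t)\le\log\mathbb E_\nu e^{\lambda\sum_k(z_k-t)}\le\log(2B)+\frac{m\lambda^2}2 .$$
Optimizing over $\lambda$ yields $(\log h)'\le\frac43\sqrt{2m\log(2B)}$. Integrating over $[0,\frac12]$, we get $\log\big(h(\tfrac12)/h(0)\big)\le\sqrt{m\log(2B)}$.

By (12), $h(\frac12)/h(0)\ge(1+\beta/(2\theta))^m/(2B)$. Therefore
$$m\log\Big(1+\frac\beta{2\theta}\Big)\le\log(2B)+\sqrt{m\log(2B)},$$
which forces $\log(2B)=\Omega(m)$. This proves (b). □
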